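# Collective Measurement Menus: Incompatibility Exponents and Joint Block–Menu Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the cost of a pre-disclosure measurement menu survives when each of its $k$ members may act jointly on $m$ copies of a quantum state. For radial qubits whose directions form an Ahlfors-regular set of dimension $r$, single-copy projective menus have an oracle-relative frontier of order $k^{-2/r}$. We prove that the frontier over all $m$-copy measurements satisfies
$$A_{k,m}\asymp k^{-2/r}\min\{1,\log(2k)/m\}$$
uniformly in $k$ and $m$. For adaptive copy-by-copy protocols and large $k$, the exact order is $k^{-2/r}\min\{1,k^{1/r}/\sqrt m\}$, so these protocols need exponentially longer blocks to improve the rate. On the full Bloch sphere we find the sharp constant for collective menus. It is a staircase function of $m/\log k$ whose steps are the solutions of the Tammes packing problem. The logarithm comes from an exponent that we determine in every dimension. One measurement can attain the quantum Fisher information of two models with noncommuting scores up to an exponentially small loss, and the optimal exponent is the log-Euclidean Chernoff divergence. For noncommuting states, this exceeds the exponent at which the states can be told apart.

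## 1. Introduction

We consider an exchange between two resources in quantum experiment design: the number of measurements installed in advance and the number of copies on which each may act. In the pre-disclosure problem of Song (2026), a menu of $k$ experiments is fixed first and a context is revealed next. The best installed experiment is then compared with an oracle that chooses freely. One example there is the radial qubit $\rho_{q,t}=(I+t\,q\cdot\sigma)/2$. The direction $q$ is the context, the radius $t$ is estimated, and an experiment is a projective measurement of one copy. The optimal worst-context excess of the rescaled local minimax risk has order $k^{-2/r}$ for an $r$-dimensional set of directions. On the full sphere it is asymptotic to $4\pi/(3\sqrt3\,k)$ (Song, 2026, Corollary 5.4).

This example has a feature that the covering calculation leaves unused: the context is encoded in the state. An apparatus that receives several copies can extract part of the direction from them and rely on the menu for the rest. The extraction disturbs the copies, and the disturbance counts against an excess risk that is already vanishing. To measure the net gain, we let each menu member be an arbitrary measurement of a block of $m$ copies and write $A_{k,m}$ for the resulting frontier. The oracle does not benefit from blocks, so the benchmark is unchanged. Measuring total spin alone gives $A_{1,m}=O(1/m)$, which suggests the order $\min\{k^{-2/r},1/m\}$. In fact the two gains multiply, up to a logarithm that cannot be removed.

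The case $k=1$ is close to spectrum estimation with an unknown eigenbasis. Collective procedures are analyzed by Keyl and Werner (2001) and Hayashi and Matsumoto (2008). Bagan et al. (2005) show that adaptive single-copy measurements attain the same first-order purity risk. Information revealed after a measurement is studied for discrimination by Ballester, Wehner and Winter (2008). Chen, Gong and Zhou (2026) bound the sample complexity of few-copy estimation of an observable that is revealed afterward. These works involve no menu. The differences found here concern the vanishing excess over the oracle and are invisible in the first-order risk.

Our lower bounds start from the noise-operator identity of Ozawa (2004). Lu and Wang (2021) identify Ozawa's error with lost Fisher information and derive trade-offs between parameters at a common state. Here the two losses are evaluated in different states, which separate as $m$ grows. The divergence that governs them is used by Ji et al. (2024) as an upper bound on state-exclusion exponents. In our problem it is the exact exponent.

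Our constructions use two further ideas. The menu index acts as a bin index and the state as side information, as in Wyner and Ziv (1976) and the nested codes of Zamir, Shamai and Erez (2002). The measurement within a bin returns two candidates. Such measurements are characterized through Gram matrices by Johnston et al. (2025), and the diagonal-dominance criterion that we use comes from the theory of factor width (Boman et al., 2005).

We begin with finitely many contexts in any dimension. For two models with noncommuting scores, the least information loss of a shared measurement is $\exp\{-mC^\flat+o(m)\}$, where $C^\flat$ is the log-Euclidean Chernoff divergence of the two states. For radial qubits of radius $t_0=\tanh\beta$ whose directions make an angle $\alpha$, this divergence is
$$\xi(\alpha)=\log\frac{\cosh\beta}{\cosh\{\beta\cos(\alpha/2)\}}.\tag{1.1}$$

A continuum of contexts requires bounds that are uniform in $m$. We show that the directions served accurately by one measurement lie in small caps of an explicit radius, and that these caps must be well separated. Conversely, one measurement can serve any sufficiently separated family of such caps. The menu problem thus combines a covering with a packing. Let $N(\vartheta)$ be the largest number of points on the sphere with pairwise angles at least $\vartheta$. On the full sphere, away from the jumps of $N$, we obtain
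$$A_{k,m}=\frac{8\pi\{1+o(1)\}}{3\sqrt3\,k\,N(\vartheta)},\qquad m\,\xi(\vartheta)=\log k,$$
with $N=2$ for short blocks. Song's constant is therefore optimal among all collective menus when $m/\log k$ has a limit below $1/\xi(2\pi/3)$. It drops by a third immediately above that threshold. For long blocks,
$$A_{k,m}\sim\frac{8}{3\,t_0\operatorname{artanh}t_0}\,\frac{\log k}{km}.$$

Throughout, the frontier is a local asymptotic quantity, in which the number of blocks tends to infinity first. The results for a continuum of contexts concern radial qubits at a fixed interior radius.

Section 2 defines the experiment and records two measurement lemmas. Section 3 determines the incompatibility exponent. Section 4 proves the uniform qubit bounds, and Section 5 derives the joint law. Section 6 treats copy-by-copy protocols, and Section 7 describes the scope of the results. A geometric lemma is proved in Appendix A.

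## 2. The collective menu experiment

For each context $q\in\mathcal Q$, let $\theta\mapsto\rho_{q,\theta}$ be a continuously differentiable curve of positive definite states on $\mathbb C^d$. Its value and derivative at $\theta_0$ are $\rho_q$ and $\dot\rho_q\ne0$. The score $L_q$ is the Hermitian solution of $2\dot\rho_q=L_q\rho_q+\rho_qL_q$. Put
$$I_\star(q)=\operatorname{tr}\rho_qL_q^2,\qquad R_q=\rho_q^{\otimes m},\qquad S_q=\sum_{i=1}^mL_q^{(i)}.$$
An action is a positive operator-valued measure $M=(M_y)$ on $(\mathbb C^d)^{\otimes m}$ with finitely many outcomes. Let $I(q,M)$ be the Fisher information at $\theta_0$ of $p_y(\theta)=\operatorname{tr}\rho_{q,\theta}^{\otimes m}M_y$. Define the loss
$$\ell(q,M)=mI_\star(q)-I(q,M).$$

Choose a Naimark dilation $M_y=U^*\Pi_yU$, where $U$ is an isometry and $(\Pi_y)$ is a projective measurement. A *readout* is an operator $F=\sum_yf(y)\Pi_y$ with real $f$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The next lemma is known (Ozawa, 2004; Lu and Wang, 2021).

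**Lemma 2.1 (Loss as measurement error).** *For every action,*
$$\ell(q,M)=\min_F\|(FU-US_q)R_q^{1/2}\|_2^2,\tag{2.1}$$
*with the minimum attained at $f(y)=\dot p_y/p_y$. Moreover, let $X,X'$ be Hermitian and let $F,F'$ be readouts. Put $\Delta=FU-UX$ and $B=U^*\Delta$, and define $\Delta',B'$ likewise. Then $B,B'$ are Hermitian and*
$$[X,X']+[X,B']+[B,X']+\Delta^*\Delta'-\Delta'^*\Delta=0.\tag{2.2}$$

*Proof.* The squared norm in (2.1) equals $\sum_y\{f(y)^2p_y-2f(y)\dot p_y\}+mI_\star(q)$, which can be minimized term by term. For (2.2), expand $U^*FF'U=(UX+\Delta)^*(UX'+\Delta')$ and subtract its adjoint, using $FF'=F'F$. ∎

Thus $\ell\ge0$, with equality when $L_q$ is measured on each copy. The oracle risk is $1/I_\star(q)$ for every block length.

Suppose that $n$ copies are divided into blocks and routed adaptively within a fixed menu $V$. At each $\theta$, the record has at most $n/m$ times the Fisher information of the best member. The van Trees inequality (Gill and Levit, 1995) therefore bounds the $n$-scaled local asymptotic minimax risk below by $m/\max_{M\in V}I(q,M)$. Repeating the best member and averaging its scores attains this value. The frontier is consequently
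$$A_{k,m}=\inf_{1\le|V|\le k}\ \sup_{q\in\mathcal Q}\ \min_{M\in V}D(q,M),\qquad D(q,M)=\frac m{I(q,M)}-\frac1{I_\star(q)}.\tag{2.3}$$
A smooth target $\psi(\theta)$ multiplies it by $\dot\psi(\theta_0)^2$.

The second lemma shows that several nearly orthogonal families of vectors can be resolved by one measurement without any error.

**Lemma 2.2 (Two-candidate measurement).** *Let finitely many unit vectors $u_x$ in a finite-dimensional Hilbert space be divided into groups, each orthonormal. Suppose that*
$$\sum_{x'\ne x}|\langle u_x,u_{x'}\rangle|\le1\quad\text{for every }x.\tag{2.4}$$
*Then there is one measurement with the following property. For every group and all real numbers $a_x$ indexed by that group, some readout with values in $\{0\}\cup\{a_x\}$ satisfies $FUu_x=a_xUu_x$ throughout the group.*

*Proof.* Order the indices and write $g_{xx'}=\langle u_x,u_{x'}\rangle$. Take an orthonormal basis labeled by the singletons and by the pairs $x<x'$ with $g_{xx'}\ne0$. On the basis vector of such a pair, give $\tilde u_x$ the coefficient $|g_{xx'}|^{1/2}$ and $\tilde u_{x'}$ the coefficient $g_{xx'}|g_{xx'}|^{-1/2}$. On the singleton $\{x\}$, give $\tilde u_x$ the coefficient $(1-\sum_{x'\neq x}|g_{xx'}|)^{1/2}$. All other coefficients are zero.

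The families $(u_x)$ and $(\tilde u_x)$ have the same Gram matrix. Hence $u_x\mapsto\tilde u_x$ extends to an isometry $U$, after further basis vectors are added for the orthogonal complement. Measure in this basis. Each label contains at most one index from a given group. Set $f=a_x$ on the labels containing the index $x$ of that group, and $f=0$ elsewhere. ∎

## 3. Finite context sets and the incompatibility exponent

Write $\operatorname{KL}(\omega\|\rho)=\operatorname{tr}\omega(\log\omega-\log\rho)$. The log-Euclidean Chernoff divergence has the two representations
$$C^\flat(\rho,\rho')=\max_{0\le u\le1}\big[-\log\operatorname{tr}e^{u\log\rho+(1-u)\log\rho'}\big]=\min_\omega\max\{\operatorname{KL}(\omega\|\rho),\operatorname{KL}(\omega\|\rho')\},\tag{3.1}$$
where $\omega$ ranges over states (Ji et al., 2024, equations (41)–(43)).

**Theorem 3.1 (Incompatibility exponent).** *Let $\mathcal Q$ be finite, let $1\le k<|\mathcal Q|$, and suppose that $[L_q,L_{q'}]\ne0$ whenever $q\ne q'$. Then*
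$$\lim_{m\to\infty}-\frac1m\log A_{k,m}=\max_{\chi:\mathcal Q\to\{1,\dots,k\}}\ \min_{\substack{q\ne q'\\ \chi(q)=\chi(q')}}C^\flat(\rho_q,\rho_{q'}).\tag{3.2}$$

*Proof.* Let $\Gamma$ denote the right-hand side. Constants below do not depend on $m$ or on the measurement.

For the lower bound on $A_{k,m}$, fix $q\ne q'$ and $\delta>0$, and abbreviate $C^\flat=C^\flat(\rho_q,\rho_{q'})$. States with $\operatorname{tr}\omega[L_q,L_{q'}]\ne0$ are dense. Choose one for which both relative entropies in (3.1) are less than $C^\flat+\delta$, and put $\Omega=\omega^{\otimes m}$.

Given $M$, form $\Delta,\Delta'$ from $S_q,S_{q'}$ and their optimal readouts. Since $\pm\dot\rho_q\le C\rho_q$, the classical scores are $O(m)$, so $\|\Delta\|,\|\Delta'\|\le Cm$. Let $x$ be the larger of $\|\Delta\Omega^{1/2}\|_2$ and $\|\Delta'\Omega^{1/2}\|_2$, say the first. Taking the trace of (2.2) against $\Omega$ gives $cm\le Cmx+2x^2$, so $x$ is bounded away from zero. Hence $T=\Delta^*\Delta/(Cm)^2$ satisfies $0\le T\le I$ and $\operatorname{tr}\Omega T\ge c/m^2$.

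We change the state as in Ogawa and Nagaoka (2000). For $1<p\le2$, monotonicity of quasi-entropies (Petz, 1986) gives
$$(\operatorname{tr}\Omega T)^p\le(\operatorname{tr}R_qT)^{p-1}\,(\operatorname{tr}\omega^p\rho_q^{1-p})^m.$$
As $p\downarrow1$, the quantity $(p-1)^{-1}\log\operatorname{tr}\omega^p\rho_q^{1-p}$ tends to $\operatorname{KL}(\omega\|\rho_q)$. Also $\ell(q,M)=(Cm)^2\operatorname{tr}R_qT$. Fixing $p$ close to one, we obtain, for large $m$ and every $M$,
$$\max\{\ell(q,M),\ell(q',M)\}\ge e^{-m(C^\flat+2\delta)}.$$
Given a menu, color each context by its best member. Some pair of the same color has $C^\flat\le\Gamma$. Since $D\ge\ell/(mI_\star^2)$, it follows that $A_{k,m}\ge e^{-m\Gamma-o(m)}$.

For the upper bound, measuring the score of a uniformly chosen context shows that $A_{k,m}$ is bounded. This settles the case $\Gamma=0$. Otherwise fix $0<\gamma<\Gamma$ and one class of an optimal coloring. Schur–Weyl duality gives
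$$(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda\mathcal H_\lambda\otimes\mathbb C^{\kappa_\lambda},\qquad g^{\otimes m}=\bigoplus_\lambda\pi_\lambda(g)\otimes I,\qquad\sum_\lambda\dim\mathcal H_\lambda\le(m+1)^{d^2}.$$
(Its use for testing goes back to Hayashi, 2002.) On $\mathcal H_\lambda$, let $P_q$ be the spectral projection of $\kappa_\lambda\pi_\lambda(\rho_q)$ for the interval $[e^{-m\gamma},\infty)$. We use the same symbol for the resulting projection on the whole space. Then
$$\operatorname{tr}R_q(I-P_q)\le(m+1)^{d^2}e^{-m\gamma}.\tag{3.3}$$

Let $q\ne q'$ belong to the class, and let $u$ attain the maximum in (3.1). For $x>0$, put $g=\rho_q^{xu}\rho_{q'}^{x(1-u)}$. On each $\mathcal H_\lambda$, the definition of the projections gives
$$\|P_qP_{q'}\|\le(\kappa_\lambda e^{m\gamma})^x\|\pi_\lambda(g)\|=\big\{e^{m\gamma}\kappa_\lambda\|\pi_\lambda(|g|^{1/x})\|\big\}^x\le\big\{e^\gamma\operatorname{tr}|g|^{1/x}\big\}^{mx}.$$
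By the Lie–Trotter formula, $\operatorname{tr}|g|^{1/x}\to e^{-C^\flat(\rho_q,\rho_{q'})}<e^{-\gamma}$ as $x\downarrow0$. Fixing a small $x$ gives $\|P_qP_{q'}\|\le e^{-cm}$.

In each $\mathcal H_\lambda$, form one group for each context in the class, consisting of an eigenbasis of $P_qS_qP_q$ on the range of $P_q$. There are polynomially many vectors, so (2.4) holds for large $m$. Measure $\lambda$ and then apply Lemma 2.2. This gives one action with readouts satisfying $F_qUP_q=UP_qS_qP_q$ and $\|F_q\|\le Cm$. Since $P_q$ commutes with $R_q$,
$$(F_qU-US_q)R_q^{1/2}=(F_qU-US_q)(I-P_q)R_q^{1/2}-U(I-P_q)R_q^{1/2}\big(R_q^{-1/2}S_qR_q^{1/2}\big)P_q.$$
The operator in the last parentheses is a sum of $m$ one-copy operators and has norm $O(m)$. By (2.1) and (3.3),
$$\ell(q,M)\le Cm^2(m+1)^{d^2}e^{-m\gamma}$$
throughout the class. Use one such action for each color and let $\gamma\uparrow\Gamma$. ∎

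**Remark 3.2 (The context need not be identified).** The optimal error exponent for distinguishing $\rho^{\otimes m}$ from $\rho'^{\otimes m}$ is $\max_u\{-\log\operatorname{tr}\rho^u\rho'^{1-u}\}$ (Audenaert et al., 2007; Nussbaum and Szkoła, 2009). By the Golden–Thompson inequality and its equality case, $C^\flat(\rho,\rho')$ is strictly larger whenever the states do not commute. The optimal loss is then exponentially smaller than the error probability of any attempt to identify the context. In an ambiguous case, the measurement keeps one answer for each of two contexts, and disclosure selects between them.

## 4. Uniform bounds for radial qubits

From now on $\rho_{q,t}=(I+t\,q\cdot\sigma)/2$, with $q\in\mathbb S^2$ and fixed $t_0=\tanh\beta\in(0,1)$. Constants in this section depend only on $t_0$ and on a tolerance $\delta$. Put
$$v=1-t_0^2,\qquad s=e^{-2\beta},\qquad J_q=\tfrac12\sum_{i=1}^mq\cdot\sigma^{(i)}.$$
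Then $I_\star=1/v$ and $S_q=(2J_q-mt_0)/v$. We rescale the loss as $e(q,M)=v^2\ell(q,M)/4$, so that
$$e(q,M)=\min_F\|(FU-UJ_q)R_q^{1/2}\|_2^2,\qquad D=\frac{4e/m}{1-4e/(mv)}.\tag{4.1}$$

Decompose $(\mathbb C^2)^{\otimes m}=\bigoplus_j\mathcal H_j\otimes\mathbb C^{\kappa_j}$ by total spin $j\le m/2$. On $\mathcal H_j$, the operator $X_q=j-J_q$ has simple eigenvalues $l=0,\dots,2j$, with unit eigenvectors $u_{q,l}$. We have
$$R_q=\bigoplus_jw_js^{X_q}\otimes I/\kappa_j,\qquad w_j=\frac{\kappa_je^{2\beta j}}{(2\cosh\beta)^m}.$$

Let $\zeta(y)=\log\cosh\beta-\log\cosh\{\beta(1-y)\}$ for $0\le y\le1$. This function is increasing and concave, $\zeta(0)=0$, and $\xi(\alpha)=\zeta\{1-\cos(\alpha/2)\}$. In particular, $\xi(\alpha)\asymp\alpha^2$ on $[0,\pi]$, and $\xi(\alpha)\sim\beta t_0\alpha^2/8$ at zero. The spin weights satisfy
$$\sum_jw_js^{yj}\le e^{-m\zeta(y)}\quad(0\le y\le1),\qquad\sum_jjw_js^{yj}\ge cm\,e^{-m\zeta(y)}\quad(0\le y\le0.95).\tag{4.2}$$
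To see this, put $\beta'=\beta(1-y)$. The first bound keeps only the largest eigenvalue of each $\mathcal H_j$ in $\operatorname{tr}e^{2\beta'J_q}=(2\cosh\beta')^m$. The second follows from
$$\tfrac m2\tanh\beta'\,(2\cosh\beta')^m=\operatorname{tr}J_qe^{2\beta'J_q}\le(1-e^{-2\beta'})^{-1}\sum_jj\kappa_je^{2\beta'j}.$$

In lower bounds we may assume that $M$ records $j$ and then acts on $\mathcal H_j$ alone. Indeed, compress each $M_y$ to a spin sector and take the normalized partial trace over $\mathbb C^{\kappa_j}$. The new outcome $(j,y)$ has the original $y$-marginal under every $\rho_{q,t}^{\otimes m}$, so no loss increases. For such an action,
$$e(q,M)=\sum_jw_je_j(q),\qquad e_j(q)=\sum_ls^l\|\Delta_qu_{q,l}\|^2,$$
where $\Delta_q=F_qU-UX_q$ uses the optimal readout in sector $j$. By Cauchy–Schwarz,
$$\|\Delta_q\phi\|\le e_j(q)^{1/2}\,\|s^{-X_q/2}\phi\|,\qquad\phi\in\mathcal H_j.\tag{4.3}$$

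The first bound recovers the exponent of Theorem 3.1 without losing any power of $m$.

**Proposition 4.1 (Two-context bound).** *Let $0<\delta\le1/2$. If $\alpha=\angle(q,q')\le3\pi/4$, then for every $m$ and $M$,*
$$e(q,M)+e(q',M)\ge c\,m\alpha^2e^{-(1+\delta)m\xi(\alpha)}.\tag{4.4}$$

*Proof.* Assume $\alpha>0$, fix $j\ge1/2$, and put $\nu=j\{1-\cos(\alpha/2)\}$. Obtain $z$ by tilting the midpoint of $q$ and $q'$ out of their plane through an angle $\varphi$ with $\sin^2\varphi=1/(2j)$. In the coherent state $\phi=u_{z,0}$, each of $X_q$ and $X_{q'}$ has a binomial law with mean
$$j\{1-\cos\varphi\cos(\alpha/2)\}\le\nu+\tfrac12.$$
Hence $\|X_q\phi\|,\|X_{q'}\phi\|\le1+\nu$. The spin commutation relations give
$$|\langle\phi,[X_q,X_{q'}]\phi\rangle|=j\sin\alpha\sin\varphi\ge c\sqrt\nu.$$
For any two readouts, (2.2) now gives $c\sqrt\nu\le4(1+\nu)x+2x^2$, where $x=\max\{\|\Delta\phi\|,\|\Delta'\phi\|\}$. Thus
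$$x^2\ge c\nu/(1+\nu)^2.\tag{4.5}$$

We claim that
$$e_j(q)+e_j(q')\ge c\,\nu s^{(1+\delta)\nu}.\tag{4.6}$$
For bounded $\nu$, the binomial generating function bounds $\|s^{-X_q/2}\phi\|$ and $\|s^{-X_{q'}/2}\phi\|$. The claim then follows from (4.3) and (4.5).

For large $\nu$, put $h=(1+\delta/2)\nu$ and clip both optimal readouts to $[0,h]$. Clipping does not increase the error on any $u_{q,l}$ with $l\le h$. Splitting $\phi$ at level $h$, we find that the clipped readout satisfies
$$\|\Delta\phi\|\le s^{-h/2}e_j(q)^{1/2}+2\|X_q\mathbf 1\{X_q>h\}\phi\|.$$
The last term is at most $Ce^{-c\nu}$ by the binomial Chernoff bound, and the same estimate holds for $q'$. By (4.5), $e_j(q)+e_j(q')\ge cs^h/\nu$ for large $\nu$, which implies (4.6).

Finally, multiply (4.6) by $w_j$ and sum. Apply (4.2) with $y=(1+\delta)\{1-\cos(\alpha/2)\}<0.95$. Concavity gives $\zeta(y)\le(1+\delta)\xi(\alpha)$, and (4.4) follows. ∎

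A pairwise bound controls only the diameter of a set of contexts. A sharp covering constant requires containment in a cap.

**Proposition 4.2 (Cap containment).** *For $0<\delta\le1/2$ there is $\eta_0>0$ with the following property. Suppose that*
$$\vartheta\le3\pi/4,\qquad0<\eta\le\eta_0e^{-(1+\delta)m\xi(\vartheta)},\qquad e(z,M)\le\eta.$$
*Then the set $\{q:\angle(q,z)\le\vartheta,\ e(q,M)\le\eta\}$ is contained in a cap of radius $2(1+\delta)\sqrt{\eta/m}$.*

*Proof.* Let $q$ belong to the set, and put $\alpha=\angle(q,z)$. If $\eta_0$ is small, (4.4) gives $m\alpha^2\le1$. A second application of (4.4) then gives $m\alpha^2\le C\eta$.

Take $z$ as the north pole and write $u_l=u_{z,l}$, with the standard phases. The operator $W=J_q-J_z$ satisfies
$$\langle u_{l+1},Wu_l\rangle=(q_1+iq_2)g_{jl},\qquad g_{jl}=\tfrac12\sqrt{(l+1)(2j-l)}.$$
For an integer $h$, give arrays indexed by $j$ and $l<\min(h,2j)$ the inner product
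$$\langle a,a'\rangle=\sum_jw_j\sum_l(s^l+s^{l+1})\,\overline{a_{jl}}\,a'_{jl}.$$
Without the cutoff $h$, the quantity $\|g\|^2$ would be the second moment under $R_z$ of a spin component perpendicular to $z$, namely $m/4$. Since $g_{jl}^2\le m(l+1)/4$ and $\sum_jw_j\le1$, we can fix $h$, depending only on $\delta$ and $t_0$, so that
$$\|g\|\ge\sqrt m/(2+\delta).\tag{4.7}$$

For $l\le h$ we have $\|Wu_l\|\le C(\sqrt j\,\alpha+j\alpha^2)\le C\sqrt\eta$. With suitable phases, $u_l=e^{i\alpha G}u_{q,l}$ for a spin component $G$ perpendicular to $q$. In the basis $(u_{q,l})$, the operator $G$ is tridiagonal, and it has norm at most $\sqrt{2j(l+1)}$ on the levels up to $l$. Expanding the exponential gives, for $l\le h$,
$$\|s^{-X_q/2}(u_l-u_{q,l})\|\le s^{-l/2}\sum_{p\ge1}\frac{(2j\alpha^2/s)^{p/2}}{p!}\sqrt{\frac{(l+p)!}{l!}}\le C\sqrt\eta.$$
By (4.3),
$$\|\Delta_qu_l\|\le\|\Delta_qu_{q,l}\|+C\sqrt\eta\,e_j(q)^{1/2}\le Ce_j(q)^{1/2}.\tag{4.8}$$

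Let $B_q=U^*\Delta_q$ and $b^q_{jl}=\langle u_{l+1},B_qu_l\rangle$. Since $B_q$ is Hermitian, the first inequality in (4.8) and Minkowski's inequality give
$$\|b^q\|\le\Big\{\sum_jw_j\sum_{l\le h}s^l\|\Delta_qu_l\|^2\Big\}^{1/2}\le(1+C\sqrt\eta)\sqrt\eta.\tag{4.9}$$
Because $X_q=X_z-W$, identity (2.2) becomes
$$[X_z,\,B_q-B_z-W]=[B_z,W]-\Delta_z^*\Delta_q+\Delta_q^*\Delta_z.$$
Its $(l+1,l)$ entry, together with (4.8), yields
$$|b^q_{jl}-b^z_{jl}-(q_1+iq_2)g_{jl}|\le C\{e_j(z)+e_j(q)+\eta\}.$$

Pair this relation with $g$, whose entries are at most $C\sqrt m$. The total error is at most $C\sqrt m\,\eta$. The complex number $z_*=-\langle g,b^z\rangle/\|g\|^2$ does not depend on $q$, and (4.7) and (4.9) give
$$|q_1+iq_2-z_*|\le\frac{\|b^q\|}{\|g\|}+\frac{C\eta}{\sqrt m}\le(2+\delta+C\sqrt\eta)\sqrt{\eta/m}.$$
Taking $q=z$ shows that $|z_*|\le C\sqrt\eta$. At this distance from the pole, the coordinates $(q_1,q_2)$ distort spherical distance by a factor $1+O(\eta)$. Decreasing $\eta_0$ completes the proof. ∎

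The next construction matches both the radius in Proposition 4.2 and the exponent in Proposition 4.1. A set is called $\vartheta$-separated if its pairwise angles are at least $\vartheta$.

**Proposition 4.3 (One measurement for a spherical code).** *Let $0<\delta\le1/2$ and $0<\vartheta\le\pi$, and let $\mathcal C\subset\mathbb S^2$ be $\vartheta$-separated. There is an action $M$ such that every $q$ within angle $\varepsilon\le m^{-1/2}$ of $\mathcal C$ satisfies*
$$e(q,M)^{1/2}\le\tfrac12\sqrt m\,\varepsilon+\tfrac14m\varepsilon^2+Ce^{-(1-\delta)m\xi(\vartheta)/2}.\tag{4.10}$$

*Proof.* Put $y=1-\cos(\vartheta/2)$, and let $K$ be a large constant. In sectors with $jy\ge K$, retain the vectors $u_{a,l}$ with $a\in\mathcal C$ and $l\le(1-\delta)jy$. In the other sectors retain none.

Let $a,a'\in\mathcal C$ make an angle $\alpha\ge\vartheta$, and put $\gamma=\cos(\alpha/2)$. For $x>0$, the matrix $e^{xa\cdot\sigma/2}e^{xa'\cdot\sigma/2}$ has determinant one. Computing its Hilbert–Schmidt norm shows that its singular values are $e^{\pm b}$, where $\sinh b=\gamma\sinh x$. Concavity of $\operatorname{arsinh}$ gives $b\le x-(1-\gamma)\tanh x$. The image of this matrix in the spin-$j$ representation has norm $e^{2jb}$. Therefore
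$$|\langle u_{a,l},u_{a',l'}\rangle|\le e^{x(l+l')}\|e^{-xX_a}e^{-xX_{a'}}\|\le\exp\{x(l+l')-2j(1-\gamma)\tanh x\}.$$
Fix $x$ with $\tanh x\ge(1-\delta/2)x$. For retained vectors, the last expression is at most $e^{-\delta xj(1-\gamma)}\le e^{-cj\alpha^2}$.

At most $Cp^2$ points of $\mathcal C$ lie within angle $(p+1)\vartheta$ of $a$. The sum in (2.4) is thus at most
$$(1+jy)\sum_{p\ge1}Cp^2e^{-cp^2jy},$$
which is at most one if $K$ is large. Measure $j$ and apply Lemma 2.2, with one group for each $a$ and with the levels $l$ as readout values.

Let $a$ be the point of $\mathcal C$ nearest to $q$. Let $Z$ vanish on the retained vectors $u_{a,l}$ and agree with $X_a$ on the other $u_{a,l}$. The readout $F_a$ is exact on the retained vectors, and its values do not exceed any discarded level. Hence $\|(F_aU-UX_a)\phi\|\le2\|Z\phi\|$ for all $\phi$, and
$$e(q,M)^{1/2}\le\|(J_a-J_q)R_q^{1/2}\|_2+2(\operatorname{tr}R_qZ^2)^{1/2}.$$
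Splitting $a-q$ into components perpendicular and parallel to $q$ bounds the first term by $\sqrt m\,\varepsilon/2+m\varepsilon^2/4$.

Every discarded level is at least $(1-\delta)jy-K$, and $l^4s^l\le Cs^{(1-\delta)l}$. By (4.2) and concavity of $\zeta$,
$$\operatorname{tr}R_aZ^4\le C\sum_jw_js^{(1-\delta)^2yj}\le Ce^{-(1-\delta)^2m\xi(\vartheta)}.$$

It remains to pass from $R_a$ to $R_q$. Let $P_0$ and $P$ be the laws of $Z$ in these two states. The chord of the Bloch ball through $t_0a$ and $t_0q$ expresses $\rho_a$ and $\rho_q$ as mixtures of the same two pure states. The weights are bounded away from zero and differ by $O(\varepsilon)$. Thus $(P_0,P)$ is a garbling of two Bernoulli product laws, and Jensen's inequality gives
$$\mathbb E_0(\mathrm dP/\mathrm dP_0)^{1/\delta}\le(1+C\varepsilon^2)^m\le C.$$
Since $Z$ takes nonnegative integer values, Hölder's inequality gives $\operatorname{tr}R_qZ^2\le C(\operatorname{tr}R_aZ^4)^{1-\delta}$. This proves (4.10) with $(1-\delta)^3$ in the exponent. Replace $\delta$ by $\delta/3$. ∎

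## 5. The joint block–menu law

Let $\mathcal Q\subset\mathbb S^2$ be compact and Ahlfors regular of dimension $r>0$. That is, some measure on $\mathcal Q$ gives mass comparable to $R^r$ to every ball of radius $R\le\pi$ centered in $\mathcal Q$. Constants may now depend on $\mathcal Q$. Let $E_{k,m}$ be the frontier (2.3) with $e$ in place of $D$. By (4.1), $A_{k,m}\ge4E_{k,m}/m$, with asymptotic equality when either side tends to zero.

**Theorem 5.1 (Joint block–menu rate).** *Uniformly over all $k,m\ge1$,*
$$A_{k,m}\asymp k^{-2/r}\min\{1,\log(2k)/m\}.$$

*Proof.* First let $k$ be large. We use the following coloring fact.

> (C) For $0<\vartheta\le1$, the set $\mathcal Q$ has an $\varepsilon$-net, with $\varepsilon=C_0\vartheta k^{-1/r}$, that is a union of $k$ sets, each $\vartheta$-separated.

To prove it, take a maximal $\varepsilon$-separated subset of $\mathcal Q$. Each of its points has at most $C(\vartheta/\varepsilon)^r$ neighbors within angle $\vartheta$. This is less than $k$ when $C_0$ is large, so greedy coloring applies.

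For the upper bound, put $\vartheta^2=C_1\log k/m$, where $C_1$ is chosen so that $m\xi(\vartheta)\ge(4/r)\log k$ whenever $\vartheta\le1$. If $\vartheta>1$, measure every copy along the nearest point of a $Ck^{-1/r}$-net with $k$ points. The distortion is the squared tangent of the angle, so $A_{k,m}\le Ck^{-2/r}$, as required. If $\vartheta\le1$, apply Proposition 4.3 with $\delta=1/2$ to each class in (C). Here $m\varepsilon^2\le Ck^{-2/r}\log k\le1$, and we obtain $E_{k,m}\le Ck^{-2/r}\log k$.

For the lower bound, put $\vartheta^2=c_1\min\{1,\log k/m\}$, with $c_1\le1$ so small that $\frac32m\xi(\vartheta)\le r^{-1}\log k$. Let $\eta=c_2m\vartheta^2k^{-2/r}$, where $c_2\le1$. For large $k$, Proposition 4.2 applies with $\delta=1/2$.

Suppose that some menu has worst-context error at most $\eta$. Within a fixed ball of radius $\vartheta/2$ centered in $\mathcal Q$, each member then serves a subset of a cap of radius $3\sqrt{\eta/m}$. Comparing masses gives
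$$c\vartheta^r\le Ck(\eta/m)^{r/2}=Cc_2^{r/2}\vartheta^r.$$
This is false for small $c_2$. Hence $E_{k,m}\ge\eta$.

For bounded $k$, the lower bound follows from monotonicity in $k$. Measuring $j$ alone gives $e\le\sum_ll^2s^l$, which proves the upper bound for large $m$. For bounded $m$, measuring each copy along a random coordinate axis gives $I\ge m/3$. ∎

On the full sphere we use the classical hexagonal asymptotics (Fejes Tóth, 1972). If $N_{\rm cov}(\varepsilon)$ is the least number of caps of radius $\varepsilon$ that cover $\mathbb S^2$, then
$$N_{\rm cov}(\varepsilon)\sim\frac{8\pi}{3\sqrt3\,\varepsilon^2},\qquad N(\vartheta)\sim\frac{8\pi}{\sqrt3\,\vartheta^2}\qquad(\varepsilon,\vartheta\to0).\tag{5.1}$$

**Theorem 5.2 (Sharp full-Bloch law).** *Let $\mathcal Q=\mathbb S^2$, let $k\to\infty$, and let $m=m_k$ satisfy $(\log k)/m\to\tau\in[0,\infty]$.*

1. *If $\tau>\xi(2\pi/3)$, then $kA_{k,m}\to4\pi/(3\sqrt3)$.*
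2. *If $\tau=\xi(\vartheta)$, where $0<\vartheta<2\pi/3$ and $N$ is continuous at $\vartheta$, then*
$$kA_{k,m}\longrightarrow\frac{8\pi}{3\sqrt3\,N(\vartheta)}.$$
3. *If $\tau=0$, then*
$$A_{k,m}=\frac{8}{3\beta t_0}\,\frac{\log k}{km}\,\{1+o(1)\}.$$

*Proof.* Fix a small $\delta>0$. In the second case put $\tau_k=\tau$, and in the third put $\tau_k=(\log k)/m$. In both cases, define $\vartheta_\pm$ by $\xi(\vartheta_\pm)=(1\pm3\delta)\tau_k$. Eventually
$$(1+\delta)m\xi(\vartheta_-)\le(1-\delta)\log k,\qquad(1-\delta)m\xi(\vartheta_+)\ge(1+\delta)\log k.\tag{5.2}$$
In the first case, for small $\delta$, the first inequality in (5.2) holds with a fixed $\vartheta_-\in(2\pi/3,3\pi/4)$. For this angle, $N(\vartheta_-)=2$.

For the lower bound, let $\eta=(1+1/k)E_{k,m}$. Theorem 5.1 gives $0<\eta\le Ck^{-1}\log k$, so Proposition 4.2 applies at angle $\vartheta_-$. Take a menu with worst-context error at most $\eta$. For each member $M$, choose a maximal $\vartheta_-$-separated subset of $\{q:e(q,M)\le\eta\}$. It has at most $N(\vartheta_-)$ points, and we apply Proposition 4.2 at each of them. The sphere is therefore covered by $kN(\vartheta_-)$ caps of radius $2(1+\delta)\sqrt{\eta/m}$. By (5.1),
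$$A_{k,m}\ge\frac{8\pi\{1+o(1)\}}{3\sqrt3\,(1+\delta)^2\,k\,N(\vartheta_-)}.\tag{5.3}$$

In the first case, the matching upper bound is attained by applying Song's projective menu to every copy. In the other cases, put
$$\varepsilon^2=\frac{8\pi(1+C\delta)}{3\sqrt3\,k\,N\{(1+6\delta)\vartheta_+\}},$$
with $C$ from Lemma A.1. Then $\varepsilon/\vartheta_+\to0$ and $m\varepsilon^2\asymp k^{-1}\log k$. The lemma provides an $\varepsilon$-net that is a union of $k$ sets, each $\vartheta_+$-separated. Apply Proposition 4.3 to each set. By (5.2), the last term in (4.10) is $O(k^{-(1+\delta)/2})$, so the first term dominates. Hence
$$A_{k,m}\le\varepsilon^2\{1+o(1)\}.\tag{5.4}$$

Let $\delta\downarrow0$ in (5.3) and (5.4). In the second case, $N$ is constant near $\vartheta$. In the third, (5.1) shows that both bounds are within a factor $1+O(\delta)$ of $\vartheta_\pm^2/(3k)$, and
$$\vartheta_\pm^2\sim\frac{8(1\pm3\delta)\log k}{\beta t_0m}.$$
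This proves the remaining assertions. ∎

Determining $N$ is the Tammes problem. Table 1 lists the first steps, using the known small cases (Schütte and van der Waerden, 1951). The value five never occurs, because five points cannot be separated more widely than the six vertices of an octahedron.

*Table 1. The first steps of the full-Bloch frontier at $t_0=0.8$. Numerical values are rounded.*

| Limit of $m/\log k$ | Caps served by one member | $N$ | Limit of $kA_{k,m}$ |
|---|---|---|---|
| below 2.72 | antipodal pair | 2 | 2.418 |
| 2.72 to 3.11 | equilateral triangle | 3 | 1.612 |
| 3.11 to 4.25 | tetrahedron | 4 | 1.209 |
| 4.25 to 5.46 | octahedron | 6 | 0.806 |

## 6. The copy-by-copy baseline

An apparatus without quantum memory can also learn the direction. Call an action *sequential* if it measures the copies one at a time, each with a finite-outcome measurement chosen from the earlier outcomes. Let $A^{\rm seq}_{k,m}$ be the frontier (2.3) over sequential actions. The oracle axis is uninformative about the direction to first order, so learning requires costly deviations from it. The resulting balance resembles that for uninformative prices in dynamic pricing (Broder and Rusmevichientong, 2012).

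**Theorem 6.1 (Sequential frontier).** *Under the assumptions of Theorem 5.1, uniformly over $m\ge1$ and all sufficiently large $k$,*
$$A^{\rm seq}_{k,m}\asymp k^{-2/r}\min\{1,k^{1/r}/\sqrt m\}.$$

*Proof.* Refining outcomes cannot reduce information. We may therefore assume that each one-copy measurement has rank-one effects $b_y(I+a_y\cdot\sigma)$, with $\sum b_y=1$ and $\sum b_ya_y=0$. Writing $c_y=q\cdot a_y$, its loss is
$$\frac1v-\sum_y\frac{b_yc_y^2}{1+t_0c_y}=\frac1v\sum_y\frac{b_y(1-c_y^2)}{1+t_0c_y}.$$
Let $a_i$ be the direction of the $i$th realized outcome. The chain rule for Fisher information gives
$$e(q,M)\asymp\Lambda(q):=\mathbb E_q\sum_{i=1}^m\sin^2\angle(a_i,q).\tag{6.1}$$

For the lower bound, let $0<\alpha=\angle(q,q')\le1$ and $h=\min\{m,\lceil\alpha^{-4}\rceil\}$. Every unit vector $a$ satisfies
$$|(q-q')\cdot a|\le\alpha\sin\angle(a,q)+\alpha^2/2,\qquad\sin^2\angle(a,q)+\sin^2\angle(a,q')\ge\alpha^2/3.$$
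Bound each conditional Kullback–Leibler divergence by the chi-squared divergence. The first inequality then shows that the laws of the first $h$ outcomes under $q$ and $q'$ have divergence $K\le C\{\alpha^2\Lambda(q)+h\alpha^4\}$.

Apply the Bretagnolle–Huber inequality $P(G)+P'(G^c)\ge e^{-K}/2$ to the event $G=\{\sum_{i\le h}\sin^2\angle(a_i,q)\ge h\alpha^2/6\}$. By the second inequality, $\Lambda(q)+\Lambda(q')\ge h\alpha^2e^{-K}/12$. Either $\Lambda(q)\ge\alpha^{-2}$ or $K\le C$. In both cases,
$$\Lambda(q)+\Lambda(q')\ge c_0\min\{m\alpha^2,\alpha^{-2}\}.\tag{6.2}$$

Suppose that a menu attains $\Lambda\le\eta$ at every context, and put $\vartheta^2=\min\{1,c_0/(3\eta)\}$. By (6.2), two contexts within angle $\vartheta$ that use the same member are within angle $C\sqrt{\eta/m}$. The mass comparison in Theorem 5.1 gives $\eta/m\ge c\vartheta^2k^{-2/r}$. Hence $\eta/m\ge c\min\{k^{-2/r},k^{-1/r}m^{-1/2}\}$.

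For the upper bound, fixed axes suffice when $m\le k^{2/r}$. Otherwise take the net in (C) with $\vartheta^4=k^{2/r}/m$, so that $\varepsilon\le\vartheta/10$ for large $k$. For each color class, install the protocol that repeats the following round until the copies are exhausted. Here $C_2$ is a large constant.

1. Measure $\lceil C_2\vartheta^{-2}\rceil$ copies along each coordinate axis. Select the point $\hat a$ of the class nearest to the resulting unbiased estimate of $q$.
2. Measure along $\hat a$, obtaining outcomes $Y_i=\pm1$. End the round when $\sum_i\{t_0(1-\vartheta^2/10)-Y_i\}$ reaches $C_2\vartheta^{-2}$.

Let $q$ lie within angle $\varepsilon$ of a point $a$ of the class, and analyze the rounds with an unlimited supply of copies. Chebyshev's inequality gives $\hat a=a$ with probability at least $1/2$. In that event, the increments in the second step have mean at most $-t_0\vartheta^2/20$. By Hoeffding's lemma and the maximal inequality for supermartingales, the round then never ends with probability at least $1/2$. The expected number of rounds is therefore at most four.

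If $\hat a\ne a$, then $\alpha=\angle(\hat a,q)\ge0.9\vartheta$, and the increments have mean at least $\frac23t_0(1-\cos\alpha)$. By Wald's identity, the second step has expected length at most $C\vartheta^{-2}/(1-\cos\alpha)$. Each of its copies contributes $\sin^2\alpha\le2(1-\cos\alpha)$ to (6.1).

Apart from the copies measured along $a$, each round thus has expected cost $O(\vartheta^{-2})$. At most $m$ copies are actually measured along $a$, and each costs at most $\varepsilon^2$. Therefore
$$\Lambda(q)\le C\vartheta^{-2}+m\varepsilon^2\le C\sqrt m\,k^{-1/r}.$$
Equations (4.1) and (6.1) complete the proof. ∎

## 7. Discussion

When the context is encoded in the state, a menu member can serve many separated groups of contexts. The menu then resolves fine differences in direction, and the state resolves coarse ones. For a collective measurement, the cost of resolving an angle $\vartheta$ decays exponentially in $m\vartheta^2$. For a sequential measurement, (6.2) shows that it remains at least of order $\vartheta^{-2}$ however long the block becomes. The rate $k^{-2/r}$ consequently improves by an unbounded factor once $m/\log k\to\infty$ in the first case, but only once $m/k^{2/r}\to\infty$ in the second.

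Several questions are not settled here. Theorem 5.2 excludes the jump points of $N$, and its convergence is not claimed to be uniform as $t_0$ approaches zero or one. Theorem 3.1 holds in every dimension, whereas the uniform bounds use the spin structure of the radial qubit. We have not studied the circuit complexity of the measurements. Finally, $A_{k,m}$ corresponds to Song's fixed-menu frontier $A_k$. A relative approximation for the finite-sample minimax excess, with $n$, $m$ and $k$ growing together, would require an additional transfer argument.

## Appendix A. Splitting a covering into spherical codes

**Lemma A.1.** *There is an absolute constant $C$ such that the following holds for every sufficiently small $\delta>0$. Let $\varepsilon/\vartheta\to0$, where $\vartheta\le3\pi/4$ is either fixed or tends to zero, and put $N=N\{(1+6\delta)\vartheta\}$. Eventually $\mathbb S^2$ has an $\varepsilon$-net that is a union of at most*
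$$(1+C\delta)\frac{8\pi}{3\sqrt3\,\varepsilon^2N}$$
*sets, each $\vartheta$-separated.*

*Proof.* Partition the sphere into the Voronoi cells of a maximal $\delta\vartheta$-separated set. Up to its boundary, each cell $Q$ is convex, contains a cap of radius $\delta\vartheta/2$, and has diameter at most $2\delta\vartheta$. Write $|Q|$ for its area. On caps of radius $O(\delta)$, gnomonic projection preserves convexity and distorts lengths by a factor $1+O(\delta^2)$. A hexagonal lattice in such a chart therefore covers $Q$ by at most
$$(1+C\delta)\frac{2|Q|}{3\sqrt3\,\varepsilon^2}\tag{A.1}$$
caps of radius $\varepsilon$, centered within angle $\varepsilon$ of $Q$.

We next construct a list of $T$ *templates*, with $T$ bounded along the sequence. Each template is a $(1+6\delta)\vartheta$-separated set, and every cell $Q$ meets at least
$$(1-C\delta)\,TN|Q|/(4\pi)\tag{A.2}$$
templates. If $\vartheta$ is fixed, take independent Haar rotations of an optimal code. Each meets $Q$ with probability $N|Q|/(4\pi)$. There are finitely many cells, so the law of large numbers gives (A.2).

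If $\vartheta\to0$, fix finitely many disjoint closed caps of radius at most $\delta$ whose union $G$ has area greater than $4\pi(1-\delta)$. Choose a continuous function $0\le f\le1$, supported in the interior of $G$, with mean greater than $1-\delta$. By the law of large numbers and equicontinuity, there are rotations $g_1,\dots,g_{T_0}$ such that $\sum_if(g_i^{-1}x)\ge(1-\delta)T_0$ for all $x$. For small $\vartheta$, every cell therefore lies inside a cap of $g_iG$ for at least $(1-\delta)T_0$ indices $i$.

Let $\Lambda$ be the planar hexagonal lattice of spacing $(1+7\delta)\vartheta$, and let $R=\lceil\delta^{-2}\rceil$. For each $i$ and each of the $R^2$ cosets of $\Lambda$ in $\Lambda/R$, form a template by placing that coset in the gnomonic chart of every cap of $g_iG$. It has the required separation when $\vartheta$ is small, because the caps are a fixed distance apart. A cell inside one of these caps contains $\{1+O(\delta)\}\,2R^2|Q|/(\sqrt3\,\vartheta^2)$ points of $\Lambda/R$, all from different cosets. By (5.1), this gives (A.2) with $T=T_0R^2$.

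Now repeat each template $\lceil(1+C'\delta)8\pi/(3\sqrt3\,\varepsilon^2NT)\rceil$ times. The rounding is negligible because $\varepsilon^2N\to0$. If $C'$ is large, (A.1) and (A.2) allow us to assign the covering centers of each cell to distinct copies that meet the cell. Two centers assigned to the same copy come from different cells. They lie within angle $3\delta\vartheta$ of different template points, and so are at least $\vartheta$ apart. ∎

## References

Audenaert, K. M. R., Calsamiglia, J., Muñoz-Tapia, R., Bagan, E., Masanes, Ll., Acín, A. and Verstraete, F. (2007). Discriminating states: The quantum Chernoff bound. *Phys. Rev. Lett.* **98** 160501.

Bagan, E., Ballester, M. A., Muñoz-Tapia, R. and Romero-Isart, O. (2005). Purity estimation with separable measurements. *Phys. Rev. Lett.* **95** 110504.

Ballester, M. A., Wehner, S. and Winter, A. (2008). State discrimination with post-measurement information. *IEEE Trans. Inform. Theory* **54** 4183–4198.

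Boman, E. G., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405** 239–248.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.* **60** 965–980.

Chen, S., Gong, W. and Zhou, S. (2026). Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.

Fejes Tóth, L. (1972). *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed. Springer, Berlin.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hayashi, M. (2002). Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* **35** 10759–10773.

Hayashi, M. and Matsumoto, K. (2008). Asymptotic performance of optimal state estimation in qubit system. *J. Math. Phys.* **49** 102101.

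Ji, K., Mishra, H. K., Mosonyi, M. and Wilde, M. M. (2024). Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728.

Johnston, N., Lovitz, B., Russo, V. and Sikora, J. (2025). The complexity of perfect quantum state classification. arXiv:2510.20789.

Keyl, M. and Werner, R. F. (2001). Estimating the spectrum of a density operator. *Phys. Rev. A* **64** 052311.

Lu, X.-M. and Wang, X. (2021). Incorporating Heisenberg's uncertainty principle into quantum multiparameter estimation. *Phys. Rev. Lett.* **126** 120503.

Nussbaum, M. and Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* **37** 1040–1057.

Ogawa, T. and Nagaoka, H. (2000). Strong converse and Stein's lemma in quantum hypothesis testing. *IEEE Trans. Inform. Theory* **46** 2428–2433.

Ozawa, M. (2004). Uncertainty relations for joint measurements of noncommuting observables. *Phys. Lett. A* **320** 367–374.

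Petz, D. (1986). Quasi-entropies for finite quantum systems. *Rep. Math. Phys.* **23** 57–65.

Schütte, K. and van der Waerden, B. L. (1951). Auf welcher Kugel haben 5, 6, 7, 8 oder 9 Punkte mit Mindestabstand Eins Platz? *Math. Ann.* **123** 96–124.

Song, X. (2026). Pre-disclosure experiment menus: Oracle-relative risk and joint sample–menu asymptotics. arXiv:2608.22905.

Wyner, A. D. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory* **22** 1–10.

Zamir, R., Shamai, S. and Erez, U. (2002). Nested linear/lattice codes for structured multiterminal binning. *IEEE Trans. Inform. Theory* **48** 1250–1276.
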